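\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{On Vorticity and Excess Transport Cost in Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal transport flow is straight and irrotational, which has led to the proposal that a vorticity penalty acts as a soft optimal transport constraint. We ask \emph{how far from optimal a straight flow can be when its vorticity is small}. For every straight flow from the standard Gaussian, we prove that the transport cost exceeds the optimal cost by at most $3\int_0^1(1-t)^2\,\E\|\Omega\|_F^2\,\dd t$, where $\Omega$ is the antisymmetric part of the velocity Jacobian. The constant is sharp, and the bound does not depend on the dimension, the target or the strain. Curved flows obey the same bound with explicit terms in the material derivative. The proof rests on a sharp functional inequality: among all maps that carry a standard Gaussian to a given law, the Brenier map minimizes the expected nuclear norm of the Jacobian. For two-point targets this is the Gaussian isoperimetric inequality, and for the vertices of a regular simplex it is the Gaussian multi-bubble inequality of Milman and Neeman. Our argument needs no regularity theory for minimal clusters, and it extends their inequality to all Euclidean surface tensions.
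\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

Flow matching~\citep{lipman,liu} generates samples by moving Gaussian noise along a velocity field $v(t,x)$. \citet{tao} split the Jacobian $\nabla v$ into the strain $S$ and the vorticity $\Omega$. They show that the optimal transport (OT) field has no vorticity and no acceleration, and in their Section~5.3 they interpret the penalty $\E\|\Omega\|_F^2$ as a soft OT constraint.

That interpretation needs a converse, and a quantitative one, since a penalty makes the vorticity small without making it zero. \emph{Does small mean-square vorticity force a straight flow to be nearly optimal?} There is reason for doubt. Vorticity is local, whereas optimality is a condition on cycles of any length. For sources with disconnected support, even straight gradient flows can be suboptimal~\citep{hertrich}.

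For the Gaussian source the answer is yes. Every straight flow from $p_0=\mathcal N(0,I_d)$ satisfies
\begin{equation}
\boxed{\;\E|X_1-X_0|^2-W_2^2(p_0,p_1)\;\le\;3\int_0^1(1-t)^2\,\E\|\Omega(t,X_t)\|_F^2\,\dd t.\;}
\label{eq:main}
\end{equation}

\textbf{Contributions.}
\begin{enumerate}
\item The \textbf{vorticity bound} \eqref{eq:main}, its extension to curved flows (Theorem~\ref{thm:main}), and its sharpness (Proposition~\ref{prop:sharp}).
\item A \textbf{nuclear-norm inequality} for Gaussian space (Theorem~\ref{thm:nuclear}), in which every Brenier map gives equality. We derive it from a sharp inequality at each positive noise level (Theorem~\ref{thm:noise}).
\item A \textbf{weighted Gaussian multi-bubble inequality} (Corollary~\ref{cor:bubble}), whose equal-weight case is the inequality of \citet{mn}.
\item \textbf{Consequences for regularization}: a bound on the distance to the Brenier map (Corollary~\ref{cor:map}) and a bound that uses strain and vorticity at time zero only (Proposition~\ref{prop:single}).
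\end{enumerate}

% ============================================================
\section{Background}
\label{sec:background}
% ============================================================

\textbf{Notation.} We write $\gamma_n$ for the standard Gaussian measure on $\R^n$ and for its density, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The nuclear norm $\|A\|_*$ is the sum of the singular values of $A$, and $\langle A,B\rangle=\tr(A^\top B)$. For a square matrix we set
\begin{equation}
\delta(A)=\|A\|_*-\tr A=\max_{O\text{ orthogonal}}\langle O-I,A\rangle\ \ge 0 .
\label{eq:delta}
\end{equation}
This defect vanishes exactly when $A$ is symmetric and positive semidefinite.

\textbf{Flows.} Let $v\in C^2([0,1)\times\R^d;\R^d)$, and suppose that the solution of $\dot x=v(t,x)$ from every initial point exists on $[0,1)$. Let $X_t$ be the solution with $X_0\sim\gamma_d$. The strain, vorticity and material derivative are
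\[
S=\tfrac12(\nabla v+\nabla v^\top),\qquad \Omega=\tfrac12(\nabla v-\nabla v^\top),\qquad a=\partial_tv+(\nabla v)v .
\]
Inside expectations they are evaluated at $(t,X_t)$. We call $v$ a \emph{flow} if also $\|v(0,X_0)\|_2<\infty$ and $\int_0^1(1-t)\|a\|_2\,\dd t<\infty$. By Taylor's formula, $X_t$ then converges in $L^2$ as $t\to1$ to
\begin{equation}
X_1=X_0+v(0,X_0)+\int_0^1(1-t)\,a(t,X_t)\,\dd t .
\label{eq:taylor}
\end{equation}
Write $X_1=\Phi(X_0)$, let $p_1$ be its law, and let $\hat\Phi(x)=x+v(0,x)$ be the one-step Euler map. The flow is \emph{straight} if $a\equiv0$, in which case $\Phi=\hat\Phi$. The field may blow up at $t=1$, so $p_1$ may be singular.

\textbf{Maximal Correlation.} For a square-integrable random vector $\xi$ in $\R^d$, let $\M(\xi)$ be the supremum of $\E[G\cdot\xi]$ over all couplings of its law with $G\sim\gamma_d$. It is positively homogeneous and unchanged by translations of $\xi$. We use three standard facts~\citep{brenier,villani}.
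\begin{itemize}
\item[(M1)] $|\M(\xi)-\M(\xi')|\le\sqrt d\,\|\xi-\xi'\|_2$, by gluing couplings and Cauchy--Schwarz.
\item[(M2)] There is a convex $\varphi:\R^d\to\R$ such that $\nabla\varphi(G)$ has the law of $\xi$, and $\M(\xi)=\E[G\cdot\nabla\varphi(G)]$. We call $\nabla\varphi$ the Brenier map. In particular, $\M(AX)=\|A\|_*$ for $X\sim\gamma_n$ and $A\in\R^{d\times n}$.
\item[(M3)] If $\xi$ takes the values $y_1,\dots,y_q$ with probability vector $p$, then
\[
\M(\xi)=\inf_{\psi\in\R^q}\Big\{\E\max_i(\psi_i+y_i\cdot G)-p\cdot\psi\Big\}.
\]
\end{itemize}

\textbf{Excess Cost.} For $T\in L^2(\gamma_d;\R^d)$ and $X\sim\gamma_d$, the Monge gap~\citep{uscidda} is
\begin{equation}
\Gap(T)=\E|T(X)-X|^2-W_2^2(\gamma_d,T_\#\gamma_d)=2\big(\M(T(X))-\E[X\cdot T(X)]\big).
\label{eq:gap}
\end{equation}

% ============================================================
\section{Main Results: The Vorticity Bound}
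% ============================================================

\begin{theorem}[Vorticity Controls Excess Cost]
\label{thm:main}
Every flow satisfies
\begin{align}
\Gap(\hat\Phi)&\le\int_0^1(1-t)^2\,\E\big[\,3\|\Omega\|_F^2+4\|\nabla a\|_*\big]\,\dd t,\label{eq:euler}\\
\Gap(\Phi)&\le\Gap(\hat\Phi)+4\sqrt d\int_0^1(1-t)\|a\|_2\,\dd t.\label{eq:curved}
\end{align}
In particular, every straight flow satisfies \eqref{eq:main}.
\end{theorem}

The proof has a global part and a local part. The global part is the inequality
\[
\Gap(T)\le2\,\E\,\delta(\nabla T(X)),
\]
valid for every $C^1$ map in $L^2(\gamma_d)$. It is the subject of Section~\ref{sec:iso}. The local part follows the matrix $A=(1-t)I+(1-t)^2\nabla v$ along one trajectory. This matrix starts at $\nabla\hat\Phi$, ends at zero when $v$ is regular up to time one, and solves a Riccati equation. On a straight flow, its defect $\delta(A)$ decreases at rate at most $\frac32(1-t)^2\|\Omega\|_F^2$. The integrated vorticity therefore bounds the initial defect. Appendix~\ref{app:flow} gives the details.

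\begin{corollary}[Distance to the Brenier Map]
\label{cor:map}
If the flow is straight and the Brenier map $T^*$ from $\gamma_d$ to $p_1$ is $\Lambda$-Lipschitz, then
\[
\E|X_1-T^*(X_0)|^2\le3\Lambda\int_0^1(1-t)^2\,\E\|\Omega\|_F^2\,\dd t .
\]
\end{corollary}

For example, if $p_1=e^{-U}$ with $\nabla^2U\succeq\kappa I$ and $\kappa>0$, one may take $\Lambda=\kappa^{-1/2}$~\citep{caffarelli}.

\begin{remark}[The Role of Convexity]
A Helmholtz decomposition shows that a map with small curl is close to a gradient, but it does not make the potential convex. A planar rotation by an angle near $\pi$ is the endpoint of a straight flow, has almost no curl, and is far from optimal. Theorem~\ref{thm:main} detects it through the large vorticity near $t=1/2$.
\end{remark}

% ============================================================
\section{Connection to Gaussian Isoperimetry}
\label{sec:iso}
% ============================================================

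For a map $T$ of locally bounded variation, let $\|DT\|_*$ denote the total variation measure of its derivative, computed in the nuclear norm. If $T$ is $C^1$, then $\int\gamma_n\,\dd\|DT\|_*=\E\|\nabla T(X)\|_*$.

\begin{theorem}[Nuclear-Norm Inequality]
\label{thm:nuclear}
Let $n,d\ge1$ and $X\sim\gamma_n$. If $T\in L^2(\gamma_n;\R^d)$ has locally bounded variation, then
\begin{equation}
\M(T(X))\le\int\gamma_n\,\dd\|DT\|_* .
\label{eq:nuclear}
\end{equation}
Equality holds for every Brenier map. If $n=d$ and $T$ is $C^1$, then
\begin{equation}
\Gap(T)\le2\,\E\,\delta(\nabla T(X)).
\label{eq:static}
\end{equation}
\end{theorem}

The left side of \eqref{eq:nuclear} depends only on the law of $T(X)$. Hence the Brenier map has the least expected nuclear norm among all generators of that law, in any latent dimension. We obtain \eqref{eq:nuclear} as the limit $t\to1$ of the next result.

\begin{theorem}[Maximal Correlation under Noise]
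\label{thm:noise}
Let $T\in L^2(\gamma_n;\R^d)$, $X\sim\gamma_n$ and $0\le t<1$. Then
\[
\int\M\big(T(\sqrt t\,x+\sqrt{1-t}\,X)\big)\,\gamma_n(\dd x)\ \ge\ \sqrt{1-t}\;\M(T(X)).
\]
\end{theorem}

\begin{proof}[Proof sketch]
It suffices to treat maps with finitely many values $y_1,\dots,y_q$. Then $\M$ is a function of the Gram matrix $K=(y_i\cdot y_j)$ and the probability vector $p$. We smooth it by replacing the maximum in (M3) with log-sum-exp.

The main step is that, for fixed $p$, this function is \emph{concave in $K$}. Concavity follows from a Poincar\'e inequality whose matrix-valued weight is the Hessian of log-sum-exp. The tangent plane in $K$ then bounds the first moments of an arbitrary Gaussian partition. That bound limits how fast $\M$ can decrease while the Gaussian input is revealed by a Brownian motion. The complete argument is in Appendix~\ref{app:iso}.
\end{proof}

For piecewise constant maps, \eqref{eq:nuclear} is an isoperimetric statement. Given a partition $A_1,\dots,A_q$ of $\R^n$ into sets of locally finite perimeter, let
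\[
P_{ij}=\int_{\partial^*A_i\cap\partial^*A_j}\gamma_n\,\dd\mathcal H^{n-1}
\]
be the Gaussian area of the interface between $A_i$ and $A_j$.

\begin{corollary}[Weighted Gaussian Multi-Bubble Inequality]
\label{cor:bubble}
Let $y_1,\dots,y_q\in\R^n$ be distinct, with $q$ arbitrary. Among partitions with prescribed positive Gaussian masses, the energy
\[
\sum_{i<j}|y_i-y_j|\,P_{ij}
\]
is minimized by the cells $A_i=\{x:\psi_i+y_i\cdot x\ge\psi_j+y_j\cdot x\text{ for all }j\}$, where $\psi$ is chosen to give those masses.
\end{corollary}

\begin{proof}
The derivative of $T=\sum_iy_i\mathbf 1_{A_i}$ is carried by the interfaces. On the interface between $A_i$ and $A_j$ its density is $(y_j-y_i)\otimes\nu_{ij}$, with $\nu_{ij}$ the unit normal~\citep[Section~4.4]{afp}. This matrix has nuclear norm $|y_i-y_j|$, so the energy is the right side of \eqref{eq:nuclear}. The left side is fixed by the masses. The Brenier map to this discrete law is $\nabla\max_i(\psi_i+y_i\cdot x)$, and it gives equality.
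\end{proof}

The case $q=2$ is the Gaussian isoperimetric inequality. The vertices of a regular simplex, with $q\le n+1$, give the inequality of \citet{mn}. For $q=3$ and $n\ge2$, the corollary covers all positive surface tensions that satisfy the triangle inequality.

% ============================================================
\section{Implications for Regularization}
% ============================================================

\subsection{The Vorticity Penalty as a Certificate}

For a straight flow, \eqref{eq:main} turns the value of the vorticity penalty into an upper bound on the excess cost. Evaluating the bound requires only samples and Jacobians of the model, and no transport problem has to be solved. The strain does not enter. Thus vorticity alone controls optimality for straight flows, whereas the error amplification studied by \citet{tao} is governed by strain.

\subsection{One-Step Generators}

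When the strain is bounded below, the field at time zero is enough, and the flow need not be straight.

\begin{proposition}[Single-Time Bound]
\label{prop:single}
Let $S_0$ and $\Omega_0$ be the strain and vorticity of a flow at $t=0$. If $I+S_0$ is positive definite everywhere, then
\[
\Gap(\hat\Phi)\le\E\,\tr\!\big(\Omega_0^\top(I+S_0)^{-1}\Omega_0\big).
\]
\end{proposition}

\begin{proof}
Put $P=I+S_0$ and $J=\nabla\hat\Phi=P+\Omega_0$. For every orthogonal $O$,
\[
2\langle O,J\rangle\le\tr(O^\top PO)+\tr(J^\top P^{-1}J)=2\tr P+\tr(\Omega_0^\top P^{-1}\Omega_0).
\]
Since $\tr J=\tr P$, this gives $2\delta(J)\le\tr(\Omega_0^\top P^{-1}\Omega_0)$. Now apply \eqref{eq:static}.
\end{proof}

% ============================================================
\section{Gaussian Case: Exact Computation}
% ============================================================

By (M2), both \eqref{eq:nuclear} and \eqref{eq:static} are equalities for linear maps. Linear maps also determine the best constant in \eqref{eq:main}.

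\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $d\ge2$, and let $w\ge0$ be a bounded measurable weight such that $\Gap(\Phi)\le\int_0^1w(t)\,\E\|\Omega\|_F^2\,\dd t$ for all straight flows. Then $\int_0^1w\ge1=\int_0^13(1-t)^2\,\dd t$. If $w$ is constant, then $w\ge3$.
\end{proposition}

\begin{proof}
Identify the first two coordinates with $\mathbb C$ and leave the others fixed. For $r>0$ and $|\theta|<\pi$, the trajectories $X_t=(1-t+tre^{i\theta})X_0$ form a straight flow, with
\[
\Gap(\Phi)=4r(1-\cos\theta),\qquad\|\Omega\|_F^2=\frac{2r^2\sin^2\theta}{|1-t+tre^{i\theta}|^4}.
\]
Dividing by $2r\theta^2$ and letting $\theta\to0$ gives $1\le\int_0^1w(t)\,r(1-t+tr)^{-4}\,\dd t$. The choice $r=1$ proves the first claim. For constant $w$ the inequality reads $w\ge3r^2/(r^2+r+1)$, and we let $r\to\infty$.
\end{proof}

So the constant $3$ is optimal both in \eqref{eq:main} and for the unweighted penalty of \citet{tao}. The same maps show that the constant in Proposition~\ref{prop:single} is optimal.

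% ============================================================
\section{Related Work}
% ============================================================

\textbf{Straight flows and optimal transport.}
\citet{liuot} proposed reaching the OT coupling by rectifying with gradient fields. \citet{hertrich} showed that identifying the fixed points with OT needs assumptions on regularity and support, and \citet{chambolle} study limit points when minibatch OT is added. \citet{tsimpos} ask which interpolating processes induce straight flows. We know of no earlier bound on the excess cost in terms of vorticity. The passage from excess cost to distance between maps in Corollary~\ref{cor:map} is a known argument; see \citet{gigli}.

\textbf{Gaussian isoperimetry.}
For $d=1$, Theorem~\ref{thm:nuclear} is equivalent by the coarea formula to the inequality of \citet{sudakov} and \citet{borell}. The closest earlier result is the multi-bubble theorem of \citet{mn}. Their proof uses the existence, regularity and second variation of minimizing clusters, and it also establishes uniqueness. The identity $\nabla_p^2m=-H^{-1}$ below is a smoothed form of their formula for the model profile. \citet{mx} use Brascamp--Lieb inequalities on partitions to prove stability, which is a local property. Deriving isoperimetry from a reverse inequality along the heat flow is an idea of \citet{bakry}, and martingale proofs appear in \citet{barthe}. Concavity in the Gram matrix is what allows us to carry that scheme over to vector-valued maps.

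\textbf{Matrix-valued log-concavity.}
Lemma~\ref{lem:poincare} is a case of the matrix Brascamp--Lieb inequality of \citet{cordero}, which is related to the matrix Pr\'ekopa theorem of \citet{raufi}. We include the usual $L^2$ proof. The curvature condition in Lemma~\ref{lem:curv} is a real form of the classical Nakano semipositivity of the Fubini--Study metric. To our knowledge, their consequence for maximal correlation (Proposition~\ref{prop:concave}) is new.

% ============================================================
\section{Discussion}
% ============================================================

\textbf{Curved flows.}
Some correction for curvature is necessary in Theorem~\ref{thm:main}, since the irrotational probability flow of the Ornstein--Uhlenbeck process need not be optimal~\citep{lavenant}. We do not claim that the terms involving $a$ are the best possible.

\textbf{Limitations.}
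The source is Gaussian throughout. Expectations are taken along the flow's own marginals, which for a learned model may differ from the training marginals. We do not show that training with a vorticity penalty produces a straight flow, and we report no experiments. We also do not classify the equality cases of Theorem~\ref{thm:nuclear}, so Corollary~\ref{cor:bubble} extends the inequality of \citet{mn} but not their uniqueness statement.

% ============================================================
\section{Conclusion}
% ============================================================

For straight flows from a Gaussian, the excess transport cost is at most three times the integrated mean-square vorticity, in every dimension and for every target. This gives a sharp sense in which the vorticity penalty is a soft OT constraint. The underlying fact is that Brenier maps minimize Gaussian total variation in the nuclear norm, and the same fact yields optimal Gaussian partitions for all Euclidean surface tensions.

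\appendix
% ============================================================
\section{Complete Proofs: Gaussian Inequalities}
\label{app:iso}
% ============================================================

Fix $q\ge2$. Let
\[
V=\Big\{z\in\R^q:\sum_iz_i=0\Big\},\qquad\ell(z)=\log\sum_{i=1}^qe^{z_i},\qquad\pi(z)=\nabla\ell(z).
\]
We regard vectors in $\R^q$ as functions on $\{1,\dots,q\}$. The derivatives of $\ell$ at $z$ are then the joint cumulants under the probability vector $\pi(z)$. In particular, all derivatives of positive order are bounded, and $b\cdot\nabla^2\ell\,c=\Cov_\pi(b,c)$. The Hessian annihilates constant vectors and is positive definite on $V$. Inverses of such matrices are always taken on $V$.

\subsection{A Poincar\'e Inequality with a Matrix Weight}

In this subsection, fix $\psi\in\R^q$ and $Y\in\R^{q\times n}$, and put $g(x)=\nabla^2\ell(\psi+Yx)$ for $x\in\R^n$.

\begin{lemma}
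\label{lem:curv}
At every $x$, for all $u_1,\dots,u_n\in V$,
\[
\sum_{j,k}u_k\cdot\big(\partial_j\partial_kg-(\partial_kg)\,g^{-1}\partial_jg\big)u_j\le0 .
\]
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_n$ be the columns of $Y$. Moments in this proof are taken under $\pi=\pi(\psi+Yx)$, and a bar denotes centering. Define
\[
N(i,i')=\sum_j\bar w_j(i)\,\bar u_j(i'),\qquad h(i)=N(i,i).
\]
Third cumulants are centered third moments. Hence $b\cdot\sum_j(\partial_jg)u_j=\Cov(b,h)$ for every $b\in\R^q$. That is, $\sum_j(\partial_jg)u_j=gh$, and so
\[
\sum_{j,k}u_k\cdot(\partial_kg)\,g^{-1}(\partial_jg)u_j=\Var(h).
\]
The formula for the fourth cumulant of $(w_j,u_j,w_k,u_k)$ gives
\[
\sum_{j,k}u_k\cdot(\partial_j\partial_kg)u_j=\Var(h)-\sum_{j,k}\big[\Cov(w_j,w_k)\Cov(u_j,u_k)+\Cov(w_j,u_k)\Cov(u_j,w_k)\big].
\]
The last sum equals
\[
\sum_{i,i'}\pi_i\pi_{i'}\big[N(i,i')^2+N(i,i')N(i',i)\big]=\frac12\sum_{i,i'}\pi_i\pi_{i'}\big(N(i,i')+N(i',i)\big)^2\ge0 .\qedhere
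\]
\end{proof}

Let $\mathcal X$ be the Hilbert space of maps $f:\R^n\to V$ with inner product $(f,f')=\int f\cdot gf'\,\dd\gamma_n$ and norm $\|\cdot\|_g$. It contains the affine maps, because $g$ is bounded.

\begin{lemma}
\label{lem:poincare}
Every affine $f:\R^n\to V$ satisfies $\displaystyle\min_{c\in V}\|f+c\|_g^2\le\sum_k\|\partial_kf\|_g^2$.
\end{lemma}

\begin{proof}
The formal adjoint of $\partial_j$ in $\mathcal X$ is $\partial_j^*=-\partial_j-\Gamma_j$, where $\Gamma_j=g^{-1}\partial_jg-x_jI$. Let $\mathcal L=\sum_j\partial_j^*\partial_j$. Take $u\in C_c^\infty(\R^n;V)$ and write $u_j=\partial_ju$. Since $\partial_k\partial_j^*=\partial_j^*\partial_k-(\partial_k\Gamma_j)$,
\[
\|\mathcal Lu\|_g^2=\sum_{j,k}(\partial_k\partial_j^*u_j,u_k)=\sum_{j,k}\|\partial_j\partial_ku\|_g^2-\sum_{j,k}\big((\partial_k\Gamma_j)u_j,u_k\big).
\]
We have $g\,\partial_k\Gamma_j=\partial_j\partial_kg-(\partial_kg)g^{-1}\partial_jg-\mathbf 1_{j=k}\,g$. Lemma~\ref{lem:curv} therefore gives $\|\mathcal Lu\|_g^2\ge\sum_j\|u_j\|_g^2$. It follows that
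\begin{equation}
|(f,\mathcal Lu)|=\Big|\sum_k(\partial_kf,u_k)\Big|\le\Big(\sum_k\|\partial_kf\|_g^2\Big)^{1/2}\|\mathcal Lu\|_g .
\label{eq:dual}
\end{equation}

We claim that the orthogonal complement of $\mathcal L(C_c^\infty)$ consists of the constant maps. Constants clearly belong to it. If $h\in\mathcal X$ belongs to it, then $\Delta h+\sum_j\Gamma_j\partial_jh=0$ in distributions, so $h$ is smooth by elliptic regularity. Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ is radially nonincreasing and equals one near the origin. Testing $\mathcal Lh=0$ against $\chi_R^2h$ and using Cauchy--Schwarz gives
\[
\sum_j\|\chi_R\,\partial_jh\|_g^2\le4\|\nabla\chi_R\|_\infty^2\|h\|_g^2\longrightarrow0\qquad(R\to\infty).
\]
So $h$ is constant, as claimed.

Thus $\min_c\|f+c\|_g$ is the norm of the projection of $f$ onto the closure of $\mathcal L(C_c^\infty)$, and \eqref{eq:dual} bounds that norm.
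\end{proof}

\subsection{Concavity in the Gram Matrix}

Let $K$ be a positive semidefinite $q\times q$ matrix, let $G_K\sim\mathcal N(0,K)$, and let $p$ be a probability vector with positive entries. Define
\begin{equation}
m(K,p)=\min_{\psi\in V}\big\{\E\,\ell(\psi+G_K)-p\cdot\psi\big\}.
\label{eq:m}
\end{equation}
Adding a constant vector to $\psi$ does not change the objective. On $V$ the objective is strictly convex. It is also coercive, because Jensen's inequality bounds it below by $\max_i\psi_i-p\cdot\psi$. At the unique minimizer $\psi$ we have $\E\,\pi(\psi+G_K)=p$, and we put
\[
H=H(K,p)=\E\,\nabla^2\ell(\psi+G_K).
\]
Write $K=YY^\top$ and $G_K=YX$ with $X$ standard Gaussian. By the implicit function theorem, $\psi$, $m$ and $H$ are smooth in $(Y,p)$. Taking $Y=K^{1/2}$ shows that they are continuous in $K$, and smooth where $K$ is positive definite. Differentiating in $p$ along $V$ gives
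\begin{equation}
\nabla_pm=-\psi,\qquad\nabla_p^2m=-H^{-1}.
\label{eq:hessp}
\end{equation}

\begin{proposition}
\label{prop:concave}
The function $K\mapsto m(K,p)$ is concave. For all positive semidefinite $K$ and $K'$,
\begin{equation}
m(K',p)\le m(K,p)+\tfrac12\tr\big(H(K,p)(K'-K)\big).
\label{eq:tangent}
\end{equation}
\end{proposition}

\begin{proof}
By continuity it suffices to work with positive definite matrices. Let $K=YY^\top$ with $Y$ square and invertible, and let $B$ be symmetric. Put $Z=\frac12BY^{-\top}$, so that
\[
K_\varepsilon=(Y+\varepsilon Z)(Y+\varepsilon Z)^\top=K+\varepsilon B+\varepsilon^2ZZ^\top .
\]
Consider
\[
F(\varepsilon)=m(K_\varepsilon,p)=\min_{\psi\in V}\big\{\E\,\ell(\psi+YX+\varepsilon ZX)-p\cdot\psi\big\}.
\]
Let $\psi$ be the minimizer at $\varepsilon=0$, and let $g(x)=\nabla^2\ell(\psi+Yx)$. The envelope theorem and Gaussian integration by parts give
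\[
\dd_Km[B]=F'(0)=\E[\pi(\psi+YX)\cdot ZX]=\tr(HYZ^\top)=\tfrac12\tr(HB).
\]
By the chain rule, $F''(0)=\dd_K^2m[B,B]+\tr(HZZ^\top)$.

On the other hand, the second derivative of a partial minimum is the partial minimum of the Hessian form. Therefore
\[
F''(0)=\min_{c\in V}\E\big[(ZX+c)\cdot g(X)(ZX+c)\big]\le\sum_k\E\big[Ze_k\cdot g(X)Ze_k\big]=\tr(HZZ^\top).
\]
The inequality is Lemma~\ref{lem:poincare}, applied to the projection of $x\mapsto Zx$ onto $V$. Hence $\dd_K^2m[B,B]\le0$, and \eqref{eq:tangent} is the tangent-plane inequality for a concave function.
\end{proof}

\subsection{First Moments of a Gaussian Partition}

\begin{lemma}
\label{lem:reverse}
Let $X\sim\gamma_n$, and let $\iota$ be a random index in $\{1,\dots,q\}$ with law $p$, coupled with $X$ in any way. Put $z_k=\E[X_ke_\iota]\in V$. For every positive semidefinite $K$,
\[
\sum_{k=1}^nz_k\cdot H(K,p)^{-1}z_k\le m(K,p)+\log q .
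\]
\end{lemma}

\begin{proof}
Call the left side $Q$. Let $U\in\R^{q\times n}$ have columns $H^{-1}z_k$. Then
\[
\E[(UX)_\iota]=Q,\qquad\tr(HUU^\top)=Q .
\]
For every $\psi'\in V$ we have $(UX)_\iota\le\ell(\psi'+UX)-\psi'_\iota$. Taking expectations, minimizing over $\psi'$ and applying \eqref{eq:tangent}, we get
\[
Q\le m(UU^\top,p)\le m(K,p)+\tfrac12Q-\tfrac12\tr(HK).
\]
So $Q\le2m(K,p)-\tr(HK)$.

Next, $\ell(z)-z\cdot\pi(z)$ is the Shannon entropy of $\pi(z)$, which is at most $\log q$. Apply this at $z=\psi+G_K$, where $\psi$ minimizes \eqref{eq:m}. Since $\E\,\pi(\psi+G_K)=p$, Gaussian integration by parts gives
\[
m(K,p)\le\E[G_K\cdot\pi(\psi+G_K)]+\log q=\tr(HK)+\log q .
\]
The two inequalities together prove the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

By (M1) and Jensen's inequality, both sides are continuous in $T\in L^2(\gamma_n)$. We may thus assume that $T=\sum_{i=1}^qy_i\mathbf 1_{A_i}$ for a partition into sets of positive measure. The case $q=1$ is trivial, so let $q\ge2$.

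Put $K=(y_i\cdot y_j)$, and let $\M_y(p)$ be the maximal correlation of the law that gives mass $p_i$ to $y_i$. From (M3) and $\max_iz_i\le\ell(z)\le\max_iz_i+\log q$,
\begin{equation}
\M_y(p)\le m(K,p)\le\M_y(p)+\log q .
\label{eq:sandwich}
\end{equation}
For $0\le t<1$ and $x\in\R^n$, define
\[
p_i(t,x)=\mathbb P\big(x+\sqrt{1-t}\,X\in A_i\big),\qquad h(t,x)=m(K,p(t,x))+\log q .
\]
The functions $p_i$ are smooth and positive, and $(\partial_t+\frac12\Delta)p_i=0$. The function $h$ is smooth, and it is bounded by \eqref{eq:sandwich}. If $\iota$ is the index of the cell containing $x+\sqrt{1-t}\,X$, then
\[
\partial_kp(t,x)=\frac{\E[X_ke_\iota]}{\sqrt{1-t}} .
\]
Equation \eqref{eq:hessp} and Lemma~\ref{lem:reverse} now give
\[
\big(\partial_t+\tfrac12\Delta\big)h=-\frac12\sum_k\partial_kp\cdot H(K,p)^{-1}\partial_kp\ \ge\ -\frac{h}{2(1-t)} .
\]

Let $B_t$ be a standard Brownian motion in $\R^n$. By It\^o's formula, $h(t,B_t)/\sqrt{1-t}$ is a local submartingale. It is bounded on compact subintervals of $[0,1)$, so it is a submartingale. Thus $\E\,h(t,B_t)\ge\sqrt{1-t}\;h(0,0)$, and \eqref{eq:sandwich} yields
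\[
\E\,\M_y(p(t,B_t))+2\log q\ \ge\ \sqrt{1-t}\;\M_y(p(0,0)).
\]
Apply this with $\lambda y_i$ in place of $y_i$, divide by $\lambda$, and let $\lambda\to\infty$. Since $\M$ is homogeneous, the term $2\log q$ disappears and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:nuclear}}

\textbf{Smooth maps.} Let $T\in C_c^\infty$ and $s=\sqrt{1-t}$. Taylor's formula, (M1) and (M2) give
\[
\M(T(x+sX))\le s\|\nabla T(x)\|_*+Cs^2,
\]
with $C$ independent of $x$ and $s$. By Theorem~\ref{thm:noise},
\[
\M(T(X))\le\E\|\nabla T(\sqrt t\,X)\|_*+Cs .
\]
Letting $t\to1$ proves \eqref{eq:nuclear}.

\textbf{General maps.} Suppose next that $T$ is as in the theorem and has compact support. For an even smooth mollifier $\rho_\varepsilon$, we have $T*\rho_\varepsilon\to T$ in $L^2(\gamma_n)$ and
\[
\int\|\nabla(T*\rho_\varepsilon)\|_*\,\dd\gamma_n\le\int(\gamma_n*\rho_\varepsilon)\,\dd\|DT\|_*\longrightarrow\int\gamma_n\,\dd\|DT\|_* .
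\]
So \eqref{eq:nuclear} holds by (M1). For general $T$, use the cutoffs $\chi_R$ from Lemma~\ref{lem:poincare}. Then $\chi_RT\to T$ in $L^2(\gamma_n)$, and
\[
\int\gamma_n\,\dd\|D(\chi_RT)\|_*\le\int\gamma_n\,\dd\|DT\|_*+\|\nabla\chi_R\|_\infty\,\E|T(X)| .
\]
Letting $R\to\infty$ proves \eqref{eq:nuclear}.

\textbf{Equality and the gap.} Let $n=d$, and let $\mu=\|DT\|_*-\tr DT$, a nonnegative measure. Integration by parts gives
\[
\int\chi_R\gamma_d\,\dd\|DT\|_*=\int\chi_R\gamma_d\,\dd\mu+\E\big[T(X)\cdot\big(\chi_R(X)X-\nabla\chi_R(X)\big)\big].
\]
By monotone and dominated convergence,
\begin{equation}
\int\gamma_d\,\dd\|DT\|_*=\int\gamma_d\,\dd\mu+\E[X\cdot T(X)],
\label{eq:ibp}
\end{equation}
where both sides may be infinite. For a Brenier map, $DT$ is a positive semidefinite matrix measure, so $\mu=0$. Then \eqref{eq:ibp} and (M2) give equality in \eqref{eq:nuclear}. For a $C^1$ map, $\mu$ has density $\delta(\nabla T)$, and \eqref{eq:static} follows from \eqref{eq:gap}, \eqref{eq:nuclear} and \eqref{eq:ibp}. \qed

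% ============================================================
\section{Complete Proofs: The Vorticity Bound}
\label{app:flow}
% ============================================================

\subsection{A Matrix Inequality}

\begin{lemma}
\label{lem:matrix}
Let $A=OP$, with $O$ orthogonal and $P$ symmetric positive semidefinite. Let $A^{\mathrm a}=\frac12(A-A^\top)$. Then $\langle O-I,A^2\rangle\le\frac32\|A^{\mathrm a}\|_F^2$.
\end{lemma}

\begin{proof}
Since $O^\top A=P$ and $\|P\|_F=\|A\|_F$,
\[
\langle O,A^2\rangle=\tr(PA)=\|A\|_F^2-\tfrac12\|A-P\|_F^2 .
\]
Also $\tr(A^2)=\|A\|_F^2-2\|A^{\mathrm a}\|_F^2$. Subtracting gives
\[
\langle O-I,A^2\rangle=2\|A^{\mathrm a}\|_F^2-\tfrac12\|A-P\|_F^2 .
\]
The antisymmetric part of $A-P$ is $A^{\mathrm a}$, so $\|A-P\|_F\ge\|A^{\mathrm a}\|_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a trajectory, with initial point $x$, and evaluate all fields along it. Differentiating $a=\partial_tv+(\nabla v)v$ in space gives
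\[
\frac{\dd}{\dd t}\nabla v=\nabla a-(\nabla v)^2 .
\]
Fix $\tau\in(0,1)$. For $0\le t\le\tau$, put $r=\tau-t$ and $A(t)=rI+r^2\nabla v$. Then $A(\tau)=0$ and $A^{\mathrm a}=r^2\Omega$. For $t<\tau$,
\[
\dot A=-(I+r\nabla v)^2+r^2\nabla a=-r^{-2}A^2+r^2\nabla a .
\]

The function $t\mapsto\delta(A(t))$ is Lipschitz on $[0,\tau]$. Let $t\in(0,\tau)$ be a point where it is differentiable, and take a polar decomposition $A(t)=OP$. By \eqref{eq:delta}, $\delta(A(t'))\ge\langle O-I,A(t')\rangle$ for all $t'$, with equality at $t'=t$. The derivatives of the two sides at $t$ therefore agree. Lemma~\ref{lem:matrix} and $\|O-I\|_{\mathrm{op}}\le2$ give
\[
-\frac{\dd}{\dd t}\delta(A)=r^{-2}\langle O-I,A^2\rangle-r^2\langle O-I,\nabla a\rangle\le r^2\Big(\tfrac32\|\Omega\|_F^2+2\|\nabla a\|_*\Big).
\]
Integrate over $[0,\tau]$, use $r\le1-t$, and let $\tau\to1$. Since $A(0)\to\nabla\hat\Phi(x)$,
\[
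\delta(\nabla\hat\Phi(x))\le\int_0^1(1-t)^2\Big(\tfrac32\|\Omega\|_F^2+2\|\nabla a\|_*\Big)\dd t .
\]
Averaging over $x\sim\gamma_d$ and applying \eqref{eq:static} proves \eqref{eq:euler}.

By \eqref{eq:gap}, (M1) and Cauchy--Schwarz,
\[
\Gap(\Phi)\le\Gap(\hat\Phi)+4\sqrt d\,\|\Phi(X_0)-\hat\Phi(X_0)\|_2 .
\]
Together with \eqref{eq:taylor} and Minkowski's inequality, this proves \eqref{eq:curved}. \qed

\subsection{Proof of Corollary~\ref{cor:map}}

We may assume $\Lambda>0$. Write $T^*=\nabla\varphi$, and let $\varphi^*$ be the Legendre transform of $\varphi$. Inserting $\varphi(z)\le\varphi(x)+\nabla\varphi(x)\cdot(z-x)+\frac\Lambda2|z-x|^2$ into the definition of $\varphi^*$ gives
\[
\varphi(x)+\varphi^*(y)-x\cdot y\ge\frac{|y-\nabla\varphi(x)|^2}{2\Lambda}.
\]
Since $X_1$ and $\nabla\varphi(X_0)$ have the same law,
\[
\E\,\varphi(X_0)+\E\,\varphi^*(X_1)=\E[X_0\cdot\nabla\varphi(X_0)]=\M(X_1).
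\]
Taking $(x,y)=(X_0,X_1)$ and using \eqref{eq:gap}, we get $\E|X_1-T^*(X_0)|^2\le\Lambda\Gap(\Phi)$. The claim follows from \eqref{eq:main}. \qed

\end{document}
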